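# Monotonicity of Pairs for Polynomial Operators: Rigidity, Wild Kernels and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-monotone equation $F(x)=0$ can be treated by warped proximal methods once a kernel is known, that is, a continuous mapping $v$ such that the pair $(F,v)$ is monotone and $\gamma F+v$ is bijective for some $\gamma\ge0$. Le, Mazgouri and Théra constructed a kernel for every square matrix. We study how far this extends to nonlinear operators on $\mathbb R^n$. We characterize the real-analytic operators that have a kernel. In particular, a polynomial operator has one exactly when it becomes affine after a homeomorphic change of variables. This change of variables may have to be wild. For every $n\ge6$ there is a polynomial operator on $\mathbb R^n$ that has a kernel, while each of its kernels maps a fixed line onto a set of Hausdorff dimension at least $n-3$. Hence none is locally Lipschitz or semialgebraic. The bound holds even for local kernels, and it persists for cubic operators in more variables. In contrast, a quadratic operator with a kernel has polynomial local kernels near every point. Finally, the existence of a kernel is undecidable for polynomial operators in each dimension $n\ge13$, and for cubic operators of unrestricted dimension.

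**Mathematics Subject Classification (MSC 2020):** 47H05, 49J53, 14P25, 57N60.

## 1. Introduction

Monotonicity of pairs, due to Adly, Cojocaru and Le [1], allows methods designed for monotone operators to be applied to the equation
$$F(x)=0, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ need not be monotone. One looks for a second mapping $v$ such that
$$\langle F(x)-F(y),\,v(x)-v(y)\rangle\ge0\quad\text{for all }x,y. \tag{2}$$
The Generalized Proximal Point Algorithm **(GPPA)** of [9] then iterates the warped resolvent $(\gamma F+v)^{-1}\circ v$ of [5]. We call a continuous $v$ satisfying (2) a *kernel* of $F$ if $\gamma F+v$ is bijective for some $\gamma\ge0$.

Le, Mazgouri and Théra [10] took up the problem of designing $v$. They constructed an invertible linear kernel for every singular matrix [10, Theorem 3.5], and a local linear kernel near every regular point of a $C^1$ operator [10, Theorem 3.6]. They also suggested piecewise linear approximations as a source of local kernels in the nonlinear case. The later convergence results of [11, 12] take the kernel as given. We are not aware of an earlier characterization of the analytic or polynomial operators that have a kernel, nor of a lower bound on how irregular their kernels must be.

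Our first contribution is such a characterization (Theorem 3.1 and Corollary 3.2). A polynomial operator has a kernel if and only if $F=A\circ h+b$ for a matrix $A$, a vector $b$ and a homeomorphism $h$. Thus, up to a change of variables, the matrices treated in [10] already exhaust the polynomial operators with a kernel. For polynomial gradients, the formula given in [10] for symmetric matrices works whenever any kernel exists (Corollary 3.4). A quadratic operator with a kernel has polynomial local kernels, and it has a smooth global kernel except possibly in corank four (Theorem 3.5).

Our second and main contribution shows that nothing similar holds in degree three (Theorem 4.5). For each $n\ge 6$ we construct a polynomial operator on $\mathbb R^n$ that has a kernel, but all of whose kernels, even local ones, send a certain line to a set of Hausdorff dimension at least $n-3$. Adding variables makes the operator cubic. Consequently, **for every $\theta>0$ some cubic operator has a kernel but no locally $\theta$-Hölder kernel**. The hidden monotonicity of these operators cannot be revealed by any linear, piecewise linear, smooth or semialgebraic construction.

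Our third contribution is that no algorithm decides whether a polynomial operator has a kernel, either in a fixed dimension $n\ge13$ or in degree three with unrestricted dimension (Theorem 5.2). In the same classes, when a semialgebraic kernel exists, its least size has no computable bound (Corollary 5.3).

Several ideas come from topology and real algebraic geometry. The Hausdorff-measure obstruction for homeomorphisms of double suspensions is due to Siebenmann and Sullivan [22]; see also Semmes [20]. Freedman and Starbird [8] use doubled Mazur manifolds for the related purpose of building wild involutions. We also use Looijenga's antipodal doubling [13], the degree reduction of Bass, Connell and Wright [2], and the passage from Novikov's theorem to non-computable algebraic bounds found in Nabutovsky [16]. The new steps are to show that (2) forces a kernel to straighten the level sets of $F$, and to straighten all level sets of our examples simultaneously.

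Section 2 collects definitions and the published results that we use. Section 3 characterizes the analytic operators with a kernel. Section 4 contains the examples, and Section 5 treats undecidability. Section 6 lists open questions.

## 2. Mathematical Background and Notations

We write $\operatorname{ran}F$ and $\operatorname{zer}F$ for the range and the zero set of $F$, $S^k$ for the unit sphere of $\mathbb R^{k+1}$, and $\mathcal H^m$ for $m$-dimensional Hausdorff measure. The symbol $\simeq$ denotes homotopy equivalence. A space is *acyclic* if it has the integral homology of a point.

**Definition 2.1.** Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and let $U\subset\mathbb R^n$ be open. A continuous mapping $v:U\to\mathbb R^n$ is a *local kernel* of $F$ on $U$ if (2) holds for $x,y\in U$ and $\gamma F+v$ is injective on $U$ for some $\gamma\ge0$. It is a *kernel* if, in addition, $U=\mathbb R^n$ and this mapping $\gamma F+v$ is onto.

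**Remark 2.2.** Let $v$ be a local kernel and put $w=\gamma F+v$. The pair $(F,w)$ is monotone on $U$. By invariance of domain, $w$ is a homeomorphism onto an open set. Hence
$$T:=F\circ w^{-1} \tag{3}$$
is a continuous monotone operator on $w(U)$.

A linear mapping satisfying Assumption 1 of [10] is a local kernel on $\mathbb R^n$. If $F$ is polynomial, it is a kernel, because injective polynomial self-maps of $\mathbb R^n$ are onto [4].

The first lemma is Minty's classical argument.

**Lemma 2.3.** *Let $\Omega\subset\mathbb R^n$ be open and convex, and let $T:\Omega\to\mathbb R^n$ be continuous and monotone. Then every fibre $T^{-1}(y)$ is convex. If $T(\Omega)\subset b+E$ for a linear subspace $E$, then $T(a)=T(a')$ whenever $a,a'\in\Omega$ and $a-a'\in E^\perp$.*

*Proof.* We claim that
$$T^{-1}(y)=\{a\in\Omega:\ \langle T(c)-y,c-a\rangle\ge0\ \text{ for all }c\in\Omega\}. \tag{4}$$
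Monotonicity gives one inclusion. For the other, take $c=a+tu$, divide by $t$ and let $t\downarrow0$. This gives $\langle T(a)-y,u\rangle\ge0$ for every $u$, so $T(a)=y$.

The right side of (4) is convex. If $y\in b+E$, its defining inequalities are unchanged when a vector of $E^\perp$ is added to $a$. ∎

The next lemma is a standard general position argument.

**Lemma 2.4.** *Let $D\subset\mathbb R^p$, $p\ge3$, be an open ball. Let $\Gamma$ be closed in $D$, with $\mathcal H^{p-2}(\Gamma)=0$. Then every loop in $D\setminus\Gamma$ is null-homotopic in $D\setminus\Gamma$.*

*Proof.* We may assume that the loop is polygonal. Its cone to the centre of $D$ consists of finitely many triangles. Let $\Delta$ be one of them, contained in $c+L$ with $L$ a two-dimensional subspace. If $\Delta+a$ meets $\Gamma$, then the projection of $a+c$ on $L^\perp$ belongs to the projection of $\Gamma$, which is Lebesgue-null in $L^\perp$.

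So, for almost every $a$, the translated cone misses $\Gamma$. For small $a$ it lies in $D$, and the translated loop is homotopic to the original one in $D\setminus\Gamma$. ∎

We close the section with the results that will be used without proof.

**(F1) Local Euler characteristic** (Sullivan [23]). If $X$ is a real-analytic subset of $\mathbb R^n$ and $x\in X$, then the Euler characteristic of the pair $(X,X\setminus\{x\})$ is odd.

**(F2) Fibres of polynomial maps** ([18]). For a polynomial map $f:\mathbb R^n\to\mathbb R^r$, the function $y\mapsto\chi(f^{-1}(y))$ is a finite sum of signs of polynomials. In particular, its parity is constant on a dense open set.

**(F3) Submersions** (Meigniez [26, Corollary 31]). A smooth surjective submersion whose fibres are all diffeomorphic to $\mathbb R^p$ is a smooth fibre bundle. We also use the classical fact that, for $p\ne4$, a smooth manifold homeomorphic to $\mathbb R^p$ is diffeomorphic to it (see [27] for $p\ge5$).

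**(F4) Double suspension** (Cannon [6], Edwards [7]). If a closed $m$-manifold has the integral homology of $S^m$, then its double suspension is homeomorphic to $S^{m+2}$.

**(F5) Cell-like approximation** (Siebenmann [21]). Let $q:X\to Y$ be a proper continuous surjection between metric topological $p$-manifolds without boundary, $p\ge5$. Suppose that its fibres are cell-like, for instance points or compact contractible manifolds. Then $q$ is a uniform limit of homeomorphisms $X\to Y$.

**(F6) Balls** (Smale; see [15, §9]). A compact contractible smooth manifold of dimension at least $6$ with simply connected boundary is diffeomorphic to a ball.

**(F7) Regular neighbourhoods** (Newman's construction [17]). Let $K$ be a finite acyclic complex of dimension at most $m$, where $m\ge2$, and let $k\ge2m+1$. Then $K$ embeds in $S^k$ with a smooth regular neighbourhood $N\simeq K$. By general position and Alexander duality, $\partial N$ is connected, $\pi_1(\partial N)\cong\pi_1(K)$, and the closure of $S^k\setminus N$ is contractible.

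**(F8) Contractible halves of a sphere.** For each $k\ge4$ there is a compact contractible smooth $k$-manifold $W$ with $\pi_1(\partial W)\ne1$ whose double is diffeomorphic to $S^k$. For $k=4$ this is due to Mazur [14]. For $k\ge5$, take the closed complement in (F7) for an acyclic $2$-complex that is not simply connected, and apply (F6) to $W\times[0,1]$.

**(F9) Undecidability** (Novikov; see [25, §10] and [24, Appendix]). No algorithm decides whether a finite simplicial complex of dimension at most $5$ is contractible. Since homology is computable, this remains true for acyclic complexes.

## 3. Existence of Kernels for Analytic Operators

For $F:\mathbb R^n\to\mathbb R^n$, set
$$E:=\operatorname{span}\{F(x)-F(y):x,y\in\mathbb R^n\},\qquad r:=\dim E.$$
Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections on $E$ and $E^\perp$. Then $b:=\Pi^\perp F(x)$ does not depend on $x$, and $\operatorname{ran}F\subset b+E$.

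### 3.1. Global Characterization

**Theorem 3.1.** *For a real-analytic $F:\mathbb R^n\to\mathbb R^n$, the following are equivalent.*

*(a) $F$ has a kernel.*

*(b) The set $C:=\operatorname{ran}F$ is convex and open in $b+E$, and there is a continuous $H:\mathbb R^n\to E^\perp$ such that $x\mapsto(F(x),H(x))$ is a homeomorphism of $\mathbb R^n$ onto $C\times E^\perp$.*

*Proof.* (a)⇒(b). Let $w$ and $T$ be as in (3), so that $T$ is defined on $\mathbb R^n$. Fix $y\in C$. By Lemma 2.3, $K:=T^{-1}(y)$ is closed and convex. It is also homeomorphic to the analytic set $F^{-1}(y)$.

Suppose that $K$ has a relative boundary point $a$. Both $K$ and $K\setminus\{a\}$ are star-shaped about any relative interior point of $K$. Hence the homology of $(K,K\setminus\{a\})$ vanishes, contrary to (F1). Therefore $K$ is an affine subspace, say $K=a+L$.

For $e\in L$ we have
$$\langle T(c)-y,\,c-a-te\rangle\ge0\qquad(c\in\mathbb R^n,\ t\in\mathbb R).$$
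Thus $e$ is orthogonal to all the vectors $T(c)-y$, and these span $E$. So $L\subset E^\perp$, and Lemma 2.3 gives $L=E^\perp$.

It follows that $T=T|_E\circ\Pi$, where $T|_E:E\to b+E$ is continuous and injective. By invariance of domain, $T|_E$ is a homeomorphism onto $C$, and $C$ is open in $b+E$. Hence $H:=\Pi^\perp w$ has the required property.

Finally, $T$ is maximally monotone, so there is a convex set $C'$ with $C'\subset C\subset\overline{C'}$ [19, Example 12.7 and Theorem 12.41]. Since $C$ is open in $b+E$, we get $C\subset\operatorname{ri}\overline{C'}\subset C'$. Thus $C$ is convex.

(b)⇒(a). If $r=0$, the identity is a kernel. Otherwise put $C_0=C-b\subset E$ and
$$\varphi(a):=\log\int_{C_0}e^{\langle a,y\rangle-\|y\|^2}\,dy,\qquad a\in E.$$
The gradient $\nabla\varphi(a)$ is the mean of a probability density on the open convex set $C_0$, so it lies in $C_0$. The Hessian is the covariance of this density, so it is positive definite. For each $y\in C_0$ the function $\varphi-\langle\cdot,y\rangle$ is coercive, since $C_0$ contains a ball around $y$.

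Therefore $\nabla\varphi:E\to C_0$ is a monotone diffeomorphism, and
$$v:=(\nabla\varphi)^{-1}\circ(F-b)+H$$
is a homeomorphism of $\mathbb R^n$. It satisfies (2), because $(\nabla\varphi)^{-1}$ is monotone and $H$ takes values in $E^\perp$. ∎

**Corollary 3.2.** *A polynomial operator $F$ has a kernel if and only if $F=A\circ h+c$ for some matrix $A$, vector $c$ and homeomorphism $h$ of $\mathbb R^n$. In that case $F$ has a bijective kernel $v$ with*
$$F=\Pi\circ v+b. \tag{5}$$

*Proof.* Suppose that $F=A\circ h+c$. Take an invertible $B$ such that $(A,B)$ is monotone, as in [10, Theorem 3.5]. Then $B\circ h$ is a kernel of $F$.

Conversely, suppose that $F$ has a kernel. By Theorem 3.1, the Euler characteristic of $F^{-1}(y)$ is odd for $y$ in the nonempty open subset $C$ of $b+E$, and it is zero elsewhere. By (F2), $C$ is dense in $b+E$. Being convex, it equals $b+E$. Hence $v:=F-b+H$ is a homeomorphism satisfying (5) and (2). ∎

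**Remark 3.3.**

(i) Suppose that $F$ is analytic and that some fibre has an isolated point. This holds if $F'(x^*)$ is invertible at one point, as assumed in [10, Theorem 3.6]. Then Theorem 3.1 says that $F$ has a kernel if and only if it is injective with convex range.

(ii) Analyticity cannot be weakened to $C^\infty$ smoothness. A smooth nondecreasing function with zero set $[0,1]$ has the kernel $\operatorname{Id}$ but fails (b).

(iii) If (5) holds and $\operatorname{zer}F\ne\varnothing$, then $b=0$. One step of **(GPPA)** with $\gamma>0$ divides $\Pi v(x)$ by $1+\gamma$ and leaves $\Pi^\perp v(x)$ unchanged. The iterates therefore converge to a solution of (1) from every starting point.

### 3.2. Gradients and Quadratic Operators

For a symmetric matrix $A$, the kernel of [10, Proposition 3.3] is $A+\Pi^\perp$. The same formula is universal for polynomial gradients.

**Corollary 3.4.** *Let $F=\nabla f$ with $f$ a polynomial. If $F$ has a kernel, then $F+\Pi^\perp$ is a bijective kernel of $F$.*

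*Proof.* For $e\in E^\perp$ we have $f(x+e)=f(x)+\langle b,e\rangle$, so $F(x+e)=F(x)$. The fibre through $x$ is homeomorphic to $\mathbb R^{n-r}$ and contains $x+E^\perp$. This subset is closed, and it is open in the fibre by invariance of domain. Hence it is the whole fibre.

Since $\operatorname{ran}F=b+E$, it follows that $F+\Pi^\perp$ is bijective. For this mapping, the left side of (2) equals $\|F(x)-F(y)\|^2$. ∎

In degree two, the modification $A+A_1$ of [10, Theorem 3.1] still works locally.

**Theorem 3.5.** *Let $F$ be a polynomial operator of degree at most two that has a kernel. Then:*

*(i) $\operatorname{ran}F'(x)=E$ for every $x$;*

*(ii) near each point, $F$ has a local kernel $F+A_1$ with $A_1$ linear;*

*(iii) if $n-r\ne4$, then $F$ has a kernel that is a $C^\infty$ diffeomorphism.*

*Proof.* (i) Clearly $\operatorname{ran}F'(x)\subset E$. Suppose that $\lambda\in E\setminus\{0\}$ is orthogonal to $\operatorname{ran}F'(x)$. With $v$ as in (5), consider
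$$q(u):=\langle\lambda,F(x+u)-F(x)\rangle=\langle\lambda,v(x+u)-v(x)\rangle.$$
The first expression is a quadratic form in $u$, so $\{q>0\}$ is empty or homotopy equivalent to a sphere. The second shows that $\{q>0\}$ is homeomorphic to an open half-space. This is a contradiction.

(ii) Choose a linear $A_1:\mathbb R^n\to E^\perp$ that maps $\ker F'(x)$ bijectively onto $E^\perp$. Then $F'(x)+A_1$ is invertible, so $F+A_1$ is injective near $x$. Condition (2) holds because $\operatorname{ran}A_1\perp E$.

(iii) By (i) and (5), $F:\mathbb R^n\to b+E$ is a surjective submersion with fibres homeomorphic to $\mathbb R^{n-r}$. By (F3), it is a smooth bundle with fibre $\mathbb R^{n-r}$. It is trivial, since its base is an affine space. So there is a smooth $H:\mathbb R^n\to E^\perp$ such that $x\mapsto(F(x),H(x))$ is a diffeomorphism onto $(b+E)\times E^\perp$. Take $v=F+H$. ∎

## 4. Polynomial Operators with Only Wild Kernels

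Throughout this section, $k\ge4$ and $n=k+2$. Points of $\mathbb R^n$ are written $z=(x,s)$ with $x\in\mathbb R^{k+1}$ and $s\in\mathbb R$.

### 4.1. Construction of the Operators

A *regular form* is a homogeneous polynomial $g$ on $\mathbb R^{k+1}$, of odd degree $d$ and with integer coefficients, such that $\nabla g(x)\ne0$ for $x\ne0$. By Euler's identity, the last condition means that $0$ is a regular value of $g|_{S^k}$. We set
$$W_g:=S^k\cap\{g\ge0\},\qquad \Sigma_g:=\partial W_g=S^k\cap\{g=0\},\qquad G_0(x,s):=g(x).$$

**Lemma 4.1.** *Let $W\subset S^k$ be a compact smooth $k$-dimensional submanifold with nonempty connected boundary, and let $W'$ be the closure of its complement. There is a regular form $g$ such that $\Sigma_g$ is connected and*
$$W_g\simeq W\vee W',\qquad \pi_1(\Sigma_g)\cong\pi_1(\partial W)*\pi_1(\partial W).$$

*Proof.* We double antipodally, as in [13]. Write $\xi=(\xi_0,\dots,\xi_k)\in S^k$. By the disc theorem, after a diffeomorphism of $S^k$ the set $W$ coincides with the hemisphere $\{\xi_1\ge0\}$ near $-e_0$. Conformal dilations fixing $\pm e_0$ preserve this hemisphere. We may therefore assume that the two sets coincide on $\{\xi_0<1/2\}$.

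Choose a smooth function $p_0$ with regular value $0$ such that $W=\{p_0\ge0\}$ and $p_0(\xi)=\xi_1$ for $\xi_0<1/4$. Define
$$p(\xi):=p_0(\xi)\ \text{ if }\xi_0\ge0,\qquad p(\xi):=-p_0(-\xi)\ \text{ if }\xi_0\le0.$$
Both formulas equal $\xi_1$ for $|\xi_0|<1/4$. So $p$ is smooth and odd, with regular value $0$.

Let $S_+=\{\xi_0\ge0\}$. The set $\{p\ge0\}$ is the union of $W\cap S_+$ and $-(W'\cap S_+)$, which meet in the disc $\{\xi_0=0,\ \xi_1\ge0\}$. The sets $W\cap S_+$ and $W'\cap S_+$ are deformation retracts of $W$ and $W'$. Hence $\{p\ge0\}\simeq W\vee W'$.

The set $\{p=0\}$ consists of two copies of $\partial W$, each with an open disc removed, glued along $S^{k-2}$. Since $k\ge4$, it is connected, and van Kampen's theorem gives the stated fundamental group.

Approximate $p$ in $C^1(S^k)$ by a polynomial with rational coefficients. The odd part of this polynomial also approximates $p$. Multiplying its homogeneous components by powers of $\|x\|^2$ gives a form $g$ of odd degree with the same values on $S^k$. If the approximation is close enough, $0$ is a regular value of $(1-t)p+tg$ on $S^k$ for all $t\in[0,1]$. Then $W_g$ is isotopic to $\{p\ge0\}$. It remains to clear denominators. ∎

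To treat the cubic examples at the same time, we allow extra variables. A *lift* of $g$ is a polynomial map with integer coefficients of the form
$$G=\Psi\circ(G_0\times\operatorname{Id}_{\mathbb R^j})\circ\Phi:\ \mathbb R^{n+j}\to\mathbb R^{1+j},\qquad j\ge0.$$
Here $\Phi$ and $\Psi$ are polynomial automorphisms, $\Psi$ fixes each point of $\mathbb R\times\{0\}$, and $\Phi$ fixes each point of the line
$$\ell:=\{0\}\times\mathbb R\times\{0\}\subset\mathbb R^{k+1}\times\mathbb R\times\mathbb R^j.$$
For example, $G_0$ is a lift. The operators that we study are
$$F_G:=(G,0):\ \mathbb R^{n+j}\to\mathbb R^{1+j}\times\mathbb R^{n-1}=\mathbb R^{n+j}.$$
By definition,
$$\Phi\big(G^{-1}(t,0)\big)=g^{-1}(t)\times\mathbb R\times\{0\}\qquad(t\in\mathbb R). \tag{6}$$
In particular, $\ell\subset\operatorname{zer}F_G$.

**Lemma 4.2.** *From a regular form one can compute a lift of degree at most three.*

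*Proof.* This is the reduction of [2]. Let $G$ be a lift that does not depend on $s$, initially $G_0$, and suppose that its degree is $m\ge4$. Write a term of degree $m$ in a component $G_i$ as a product $PQ$ of monomials with integer coefficients, of degrees $2$ and $m-2$. Put
$$\widetilde G(z,y_1,y_2):=\big(G(z)-(y_1+P(z))(y_2+Q(z))e_i,\ \ y_1+P(z),\ \ y_2+Q(z)\big).$$
This is $G\times\operatorname{Id}_{\mathbb R^2}$, preceded by the automorphism $(z,y_1,y_2)\mapsto(z,y_1+P,y_2+Q)$ and followed by $(t,y_1,y_2)\mapsto(t-y_1y_2e_i,y_1,y_2)$. Since $P$ and $Q$ do not involve $s$, they vanish on $\ell$. So $\widetilde G$ is again a lift independent of $s$.

The term $PQ$ has disappeared, and all new terms have degree less than $m$. Finitely many such steps bring the degree down to three. ∎

### 4.2. Existence of a Kernel

Call $H:\mathbb R^n\to\mathbb R^{n-1}$ a *complement* of $g$ if $z\mapsto(G_0(z),H(z))$ is a homeomorphism of $\mathbb R^n$. Let $\operatorname{pr}:\mathbb R^{n+j}\to\mathbb R^n$ be the projection on the first $n$ coordinates. For any complement $H$ and any lift $G$, the mapping
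$$v:=(G,\ H\circ\operatorname{pr}\circ\Phi) \tag{7}$$
is a homeomorphism of $\mathbb R^{n+j}$. It is a kernel of $F_G$, since
$$\langle F_G(z)-F_G(z'),\,v(z)-v(z')\rangle=\|G(z)-G(z')\|^2.$$

The next lemma shows that, locally, every kernel provides coordinates of this kind. Let $v^\flat$ denote the last $n-1$ components of $v$.

**Lemma 4.3.** *Let $G$ be a lift of a regular form, let $v$ be a local kernel of $F_G$ on $U$, and let $z_0\in U$. There are an open neighbourhood $O\subset U$ of $z_0$, an open set $V\subset\mathbb R^{1+j}$ and an open ball $D\subset\mathbb R^{n-1}$ such that $z\mapsto(G(z),v^\flat(z))$ is a homeomorphism of $O$ onto $V\times D$.*

*Proof.* Let $w$ and $T$ be as in (3), and note that $w^\flat=v^\flat$. Choose open balls $D_1\subset\mathbb R^{1+j}$ and $D\subset\mathbb R^{n-1}$ with $w(z_0)\in D_1\times D\subset w(U)$. Put $O=w^{-1}(D_1\times D)$. By Lemma 2.3,
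$$T(a_1,a_2)=(T_1(a_1),0)\quad\text{on }D_1\times D,$$
where $T_1$ is continuous and has convex fibres.

If $T_1$ were not injective, some fibre of $G$ would contain a homeomorphic copy of $(0,1)\times D$, and hence of $\mathbb R^n$. But each fibre of $G$ is homeomorphic to a set $g^{-1}(t)\times\mathbb R$, which has empty interior in $\mathbb R^n$. This contradicts invariance of domain.

So $T_1$ is a homeomorphism onto an open set $V$. The map in the statement is $(T_1\times\operatorname{Id})\circ w$. ∎

**Proposition 4.4.** *Let $G$ be a lift of a regular form $g$. The following are equivalent.*

*(a) $F_G$ has a bijective kernel.*

*(b) $F_G$ has a local kernel on a neighbourhood of the origin.*

*(c) $W_g$ is contractible.*

*Proof.* (a)⇒(b) is clear.

(b)⇒(c). Apply Lemma 4.3 with $z_0=0$. For small $\varepsilon>0$, the segment $J=(0,\varepsilon)\times\{0\}$ lies in $V$. Then $Y:=O\cap G^{-1}(J)$ is homeomorphic to $J\times D$, so it is contractible.

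By (6), for small $\lambda>0$ the map $\xi\mapsto\Phi^{-1}(\lambda\xi,0,0)$ sends $\operatorname{int}W_g$ into $Y$. It has a continuous left inverse on $Y$, namely $\Phi$ followed by $(x,s,0)\mapsto x/\|x\|$. A retract of a contractible space is contractible, and $W_g\simeq\operatorname{int}W_g$. This proves (c).

(c)⇒(a). By (7), it suffices to construct a complement of $g$.

*Step 1: the zero level is a Euclidean space.* By Lefschetz duality, $\Sigma_g$ has the homology of $S^{k-1}$. The set $Z:=g^{-1}(0)\times\mathbb R$ is a cone in $\mathbb R^n$, and its intersection with the unit sphere is the suspension of $\Sigma_g$. Thus $Z$ is homeomorphic to the double suspension of $\Sigma_g$ with one point removed. By (F4), there is a homeomorphism $\eta:Z\to\mathbb R^{k+1}=\mathbb R^{n-1}$.

*Step 2: the level one is homeomorphic to $Z$ with bounded displacement.* Let $M:=g^{-1}(1)$, a smooth $k$-manifold that is closed as a subset of $\mathbb R^{k+1}$. The map $\xi\mapsto g(\xi)^{-1/d}\xi$ identifies $\operatorname{int}W_g$ with $M$.

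For small $\delta\in(0,1)$, the normalized gradient flow of $g|_{S^k}$ gives a diffeomorphism
$$c:\Sigma_g\times[0,\delta]\to S^k\cap\{0\le g\le\delta\}$$
with $g(c(\sigma,t))=t$ and $\|c(\sigma,t)-\sigma\|\le Lt$ for a constant $L$. Let $M_0\subset M$ correspond to $S^k\cap\{g\ge\delta\}$. The latter set is a deformation retract of $W_g$, so $M_0$ is a compact contractible manifold.

Define $q:M\to g^{-1}(0)$ by $q=0$ on $M_0$ and
$$q\big(t^{-1/d}c(\sigma,t)\big):=\big(t^{-1/d}-\delta^{-1/d}\big)\sigma,\qquad 0<t\le\delta.$$
This map is continuous and onto. Its fibre over $0$ is $M_0$, and its other fibres are points. On $M_0$ we have $\|x\|\le\delta^{-1/d}$, and elsewhere
$$\|q(x)-x\|\le Lt^{1-1/d}+\delta^{-1/d}\le L+\delta^{-1/d}.$$
So $q$ has bounded displacement. In particular, it is proper.

By Step 1, $q\times\operatorname{Id}:M\times\mathbb R\to Z$ is a map between manifolds of dimension $k+1\ge5$. By (F5), it is within distance $1$ of a homeomorphism $h:M\times\mathbb R\to Z$. Hence, for a constant $R$,
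$$\|h(z)-z\|\le R\qquad(z\in M\times\mathbb R). \tag{8}$$

*Step 3: all levels at once.* We rescale $h$, in the manner of Alexander's trick. Let $\rho(z)$ be the real $d$-th root of $G_0(z)$, and put
$$\widehat H(z):=\begin{cases}\rho(z)\,h\big(z/\rho(z)\big),&\rho(z)\ne0,\\ z,&\rho(z)=0.\end{cases}$$
Here $z/\rho(z)\in M\times\mathbb R$, and $Z$ is invariant under multiplication by nonzero real numbers. So $\widehat H$ maps each level set of $G_0$ bijectively onto $Z$.

The map $\widehat H$ is continuous off $Z$. By (8),
$$\|\widehat H(z)-z\|\le R\,|\rho(z)|\qquad(z\in\mathbb R^n),$$
so it is also continuous at every point of $Z$. Thus $z\mapsto(G_0(z),\eta(\widehat H(z)))$ is a continuous bijection of $\mathbb R^n$. By invariance of domain it is a homeomorphism, and $\eta\circ\widehat H$ is a complement. ∎

### 4.3. The Lower Bound

We can now prove the main result.

**Theorem 4.5.** *For every $n\ge6$ there are a polynomial operator $F:\mathbb R^n\to\mathbb R^n$ with integer coefficients and a line $\ell\subset\operatorname{zer}F$ with the following properties.*

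*(i) $F$ has a bijective kernel.*

*(ii) If $v$ is any local kernel of $F$ on an open set $U$, and $I\subset\ell\cap U$ is any nondegenerate segment, then*
$$\mathcal H^{n-3}\big(v(I)\big)>0.$$

*(iii) In the situation of (ii), $v|_I$ is not semialgebraic, and it is not Hölder continuous with any exponent $\theta>1/(n-3)$.*

*Moreover, for some $N\ge n$ there is a cubic operator on $\mathbb R^N$ with properties (i)–(iii), with the same number $n-3$. No operator of degree at most two has these properties.*

*Proof.* Let $k=n-2$. By (F8), $S^k$ is the union of two contractible manifolds $W$ and $W'$ whose common boundary is connected and not simply connected. Lemma 4.1 gives a regular form $g$ such that $W_g$ is contractible and $\pi_1(\Sigma_g)\ne1$.

We prove (i)–(iii) for $F_G$, where $G$ is any lift of $g$. The two examples are then obtained from $G=G_0$ and from Lemma 4.2.

(i) This follows from Proposition 4.4.

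(ii) Let $z_0=(0,s_0,0)$ be the midpoint of $I$. Shrinking $U$ around $z_0$, we may assume that $\ell\cap U\subset I$. By Lemma 4.3, $v^\flat$ maps
$$X:=O\cap\operatorname{zer}F_G$$
homeomorphically onto an open ball $D\subset\mathbb R^{n-1}$. Hence $\Gamma:=v^\flat(\ell\cap O)$ is closed in $D$, and $X\setminus\ell$ is homeomorphic to $D\setminus\Gamma$.

Suppose that $\mathcal H^{n-3}(v(I))=0$. Since $\Gamma$ lies in an orthogonal projection of $v(I)$, we get $\mathcal H^{n-3}(\Gamma)=0$. By Lemma 2.4, every loop in $X\setminus\ell$ is null-homotopic there.

By (6), for small $\lambda>0$ the map $\sigma\mapsto\Phi^{-1}(\lambda\sigma,s_0,0)$ sends $\Sigma_g$ into $X\setminus\ell$. It has a continuous left inverse on $X\setminus\ell$, namely $\Phi$ followed by $(x,s,0)\mapsto x/\|x\|$. Therefore every loop in $\Sigma_g$ is null-homotopic, which is a contradiction.

(iii) A $\theta$-Hölder image of a segment has Hausdorff dimension at most $1/\theta$. So (ii) excludes $\theta>1/(n-3)$, and in particular $\theta=1$. A semialgebraic map on a segment is $C^1$ outside a finite set. It is therefore Lipschitz on some subsegment, which is excluded as well.

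The last assertion follows from Theorem 3.5(ii). ∎

**Remark 4.6.** Nothing is assumed about the regularity of $v^{-1}$ or of $(\gamma F+v)^{-1}$ in (ii). By Remark 3.3(iii), **(GPPA)** solves these equations globally with a suitable continuous kernel. Yet no linear mapping satisfies the assumptions of the inertial method of [10] for them. Nor is there a locally Lipschitz $v$ satisfying (2) with $\gamma F+v$ injective for some $\gamma\ge0$, even near a single point of $\ell$.

## 5. Undecidability and the Size of Semialgebraic Kernels

Restricting attention to well-behaved kernels does not make the design problem algorithmic. To show this, we first identify a case in which such kernels exist.

**Lemma 5.1.** *If $W_g$ is diffeomorphic to a ball, then $F_G$ has a locally Lipschitz semialgebraic kernel for every lift $G$ of $g$.*

*Proof.* By the disc theorem, there is a diffeomorphism $\phi=(\phi_0,\dots,\phi_k)$ of $S^k$ with $\phi(W_g)=\{\xi_0\ge0\}$. The functions $g|_{S^k}$ and $\phi_0$ have the same signs and have $0$ as a regular value. Hence $g=u\phi_0$ on $S^k$ for a smooth $u>0$. Write $u\phi=(g,f)$ with $f:S^k\to\mathbb R^k$.

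Let $\tilde f$ be a polynomial map sufficiently $C^1$-close to $f$, and put $\psi=(g,\tilde f)$. Then $\psi$ does not vanish on $S^k$, and $\psi/\|\psi\|$ is still a diffeomorphism of $S^k$. Therefore
$$x\mapsto\|x\|^d\,\psi(x/\|x\|)=\big(g(x),\ \|x\|^d\tilde f(x/\|x\|)\big),$$
extended by $0$ at the origin, is a homeomorphism of $\mathbb R^{k+1}$. It is semialgebraic, and it is locally Lipschitz because $d\ge1$.

Thus $H(x,s):=(\|x\|^d\tilde f(x/\|x\|),\,s)$ is a locally Lipschitz semialgebraic complement. Formula (7) gives the kernel. ∎

Let $\mathcal P$ be either of the following classes of polynomial operators with integer coefficients:

- all operators on $\mathbb R^n$, for a fixed $n\ge13$;
- all operators of degree at most three, in all dimensions.

**Theorem 5.2.** *There is no algorithm which, given $F\in\mathcal P$, answers "yes" whenever $F$ has a locally Lipschitz semialgebraic kernel, and "no" whenever $F$ has no local kernel on any neighbourhood of the origin. In particular, the existence of a kernel is undecidable in $\mathcal P$.*

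*Proof.* For the second class take $n=13$. In both cases $k=n-2\ge11$. Let $K$ be a finite acyclic complex of dimension at most $5$. Apply Lemma 4.1 to the neighbourhood $W=N$ given by (F7). We obtain the existence of a regular form $g$ such that
$$W_g\text{ is acyclic},\qquad \pi_1(W_g)\cong\pi_1(K),\qquad \pi_1(\Sigma_g)\cong\pi_1(K)*\pi_1(K). \tag{9}$$
The first condition implies that $\Sigma_g$ is connected.

Such a form can be found from $K$ by a search. Enumerate the integer forms of odd degree. Regularity is decidable by the Tarski–Seidenberg theorem, and triangulations of the compact semialgebraic sets $W_g$ and $\Sigma_g$ are computable [3]. So are their homology groups and finite presentations of their fundamental groups. An isomorphism of finitely presented groups, when it exists, can be found by enumerating Tietze transformations. Running these tests in parallel over all forms eventually produces a $g$ satisfying (9).

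Let $G=G_0$ for the first class, and let $G$ be the lift of Lemma 4.2 for the second. Then $F_G\in\mathcal P$.

If $K$ is contractible, then by (9) $W_g$ is contractible with simply connected boundary. By (F6) and Lemma 5.1, $F_G$ has a locally Lipschitz semialgebraic kernel.

If $K$ is not contractible, then $\pi_1(K)\ne1$, since $K$ is acyclic. So $W_g$ is not contractible. By Proposition 4.4, $F_G$ has no local kernel near the origin.

The supposed algorithm would thus decide whether $K$ is contractible, contrary to (F9). ∎

Say that a semialgebraic mapping has *size at most $m$* if its graph is defined by a Boolean combination of sign conditions on at most $m$ real polynomials of degree at most $m$.

**Corollary 5.3.** *There is no computable function $\beta$ such that every $F\in\mathcal P$ of degree $d$ on $\mathbb R^N$ that has a semialgebraic kernel has one of size at most $\beta(N,d)$.*

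*Proof.* For given $F$ and $m$, the existence of a kernel of size at most $m$ is a first-order sentence over the real numbers. Indeed, there are finitely many Boolean combinations, and one can quantify over $\gamma$ and the coefficients of the polynomials. Being the graph of a continuous mapping, condition (2), and bijectivity of $\gamma F+v$ are all first-order conditions.

The sentence is therefore decidable. Deciding it for $m=\beta(N,d)$ would give an algorithm excluded by Theorem 5.2. ∎

## 6. Conclusion and Perspectives

Up to a homeomorphic change of variables, the matrices of [10] account for every polynomial operator with a kernel. For polynomial gradients, and locally in degree two, a linear modification of the operator is enough whenever a kernel exists. In degree three, all kernels may fail a prescribed Hölder condition, and no algorithm can tell whether one exists. A general design method must therefore restrict the class of operators or accept missing some kernels.

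Several questions remain. We have not determined whether the bound $n-3$ or the dimensions $6$ and $13$ are optimal. Our forms are obtained by approximation, and a short explicit formula for one of them would be of interest. We also do not know whether condition (i) of Theorem 3.5 is sufficient for a quadratic operator to have a kernel. If it is, the existence problem is decidable in degree two, and degree three is the exact threshold for undecidability.
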